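# Nearly tight bounds on the number of constraint gradients in nonconvex nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active set smoothing methods evaluate all $m$ constraints of a nonlinear program but differentiate only some of them. We determine, up to logarithmic factors, how many gradients a randomized method with access to all values needs in the worst case, if its number of evaluations may not depend on the dimension. The functions have bounded Lipschitz gradients, and a feasible point with bounded objective gap is given. The goal is a Fritz John point with stationarity error $\varepsilon$ and with feasibility and complementarity errors $\delta$. When the problem constants equal one and $\varepsilon^2\le\delta\le c_0$, for a small absolute constant $c_0$, the number is
$$\min\Big\{m+\frac{m^{1/2}}{\varepsilon^{2}}+\frac{m^{2/3}}{\varepsilon^{4/3}\delta^{1/3}},\ \ \frac1{\varepsilon^{3}}+\frac1{\varepsilon^{2}\delta}\Big\}.$$
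The same holds for KKT points under a uniform constraint qualification. In particular, at $\delta=\varepsilon^2$ the answer is $\min\{m^{2/3}\varepsilon^{-2},\varepsilon^{-4}\}$.

**Keywords:** nonlinear programming; active set; aggregate function; evaluation complexity; randomized algorithm

**AMS Subject Classifications:** 90C30; 90C26; 90C60

## 1. Introduction

This paper concerns the cost of solving the nonlinear program
$$\min\ f(x),\qquad \text{s.t. } g_i(x)\le 0,\quad i=1,\dots,m, \tag{1}$$
where $f,g_i:R^n\to R$ are smooth and possibly nonconvex, and $m$ is large. Write $g_0=f$ and $g_{\max}=\max_{1\le i\le m}g_i$. We look for a point $x$ and multipliers $\lambda_0,\dots,\lambda_m\ge0$ with
$$\Big\|\sum_{i=0}^m\lambda_i\nabla g_i(x)\Big\|\le\varepsilon,\qquad g_{\max}(x)\le\delta,\qquad \sum_{i=1}^m\lambda_i|g_i(x)|\le\delta. \tag{2}$$
A solution of (2) is an *$(\varepsilon,\delta)$-Fritz John pair* if $\sum_{i=0}^m\lambda_i=1$, and an *$(\varepsilon,\delta)$-KKT pair* if $\lambda_0=1$.

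The combined homotopy method [1] carries one multiplier for each constraint. In [2], Yu, Feng and Zhang merged the constraints into one by means of the aggregate function of [3], but all $m$ gradients are still needed at each step. In [4], Dong, Yu and Zhao used a cubic spline instead. Their method computes every constraint value and differentiates only the constraints near the maximum. Their experiments show large savings, which raises the question of how much any method can save in this way.

Methods that linearize all constraints take $O(\varepsilon^{-2})$ iterations [5,6], and hence $O(m\varepsilon^{-2})$ gradients. Subgradient methods for weakly convex problems use one active gradient per iteration and take $O(\varepsilon^{-4})$ iterations [7,8]. Lower bounds for general weakly convex functions were proved by Li and Pan [9]. Zhang and Sra [10] obtained the order $\varepsilon^{-2}$ for piecewise smooth weakly convex functions, with constants depending on the number of pieces. For a maximum of smooth convex functions, Carmon et al. [11] obtained bounds that are nearly optimal for large $m$ when each value is also charged. For an *average* of $m$ smooth nonconvex functions, the optimal count is $m+m^{1/2}\varepsilon^{-2}$, by [12] and the recent lower bound of Peng, Tang and Jia [13].

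We answer the question in a cost model suggested by [4]. A *value call* at $x$ returns $g_0(x),\dots,g_m(x)$. A *gradient call* at $(x,i)$ returns $\nabla g_i(x)$. Other arithmetic is not counted. The assumptions are as follows, and (A3) is needed only for KKT pairs.

**(A1)** Each $\nabla g_i$, $0\le i\le m$, is $L$-Lipschitz and has norm at most $G$ on $R^n$.

**(A2)** A feasible point $x^{(0)}$ is given, and $f(x)\ge f(x^{(0)})-\Delta$ whenever $g_{\max}(x)\le\delta$.

**(A3)** $\|\sum_{i=1}^m y_i\nabla g_i(x)\|\ge\nu$ whenever $g_{\max}(x)\le\delta$, $y\ge0$, $\sum y_i=1$ and $\sum y_i|g_i(x)|\le2\delta$.

Throughout, for a sufficiently small absolute constant $c_0>0$, the parameters satisfy
$$m\ge1,\qquad G^2\ge L\Delta,\qquad \varepsilon^2/L\le\delta\le c_0\Delta. \tag{3}$$
Put $T=L\Delta/\varepsilon^2$, $\Gamma=G/\varepsilon$, $\tau=L\delta/\varepsilon^2$ and
$$N=\min\{N_1,N_2\},\qquad N_1=m+m^{1/2}T+\frac{m^{2/3}T}{\tau^{1/3}},\qquad N_2=\Gamma T+\frac{\Gamma^2T}{\tau}. \tag{4}$$

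We prove two results under (A1), (A2) and (3).

- A randomized algorithm finds an $(\varepsilon,\delta)$-Fritz John pair with probability at least $2/3$, using $O(N\ln^6(m\Gamma))$ calls of both kinds together (Theorem 4.2).
- Every randomized algorithm with this success guarantee, whose number of calls is bounded independently of $n$, needs $\Omega(N)$ gradient calls (Theorem 5.4).

Under (A3) with a fixed ratio $G/\nu\ge2$, both results hold for KKT pairs (Corollary 5.5).

The last term of $N_1$ exceeds the finite sum term $m^{1/2}T$ exactly when $\delta<m^{1/2}\varepsilon^2/L$. At $\delta=\varepsilon^2/L$, the accuracy naturally delivered by a linearization method, the optimal number of gradients per linearization step is thus about $m^{2/3}$, provided that $m\le\min\{T,\Gamma\}^3$.

The algorithm samples gradients according to exponential weights, as in [11,14], and updates its estimates on nested time scales, as in [12,15]. The difficulty is that the weights may change quickly. We control them by adding an anchor term on each time scale, so that a large change of weights itself certifies a large decrease.

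The lower bound uses a chain of hidden directions [16], random rotations [17] and smoothed indicators like those of [18]. Hiding one direction weakly in many components is also the idea behind [13]. Here the maximum forces different groups of constraints to act in turn, and this produces the exponent $2/3$.

Section 2 collects the probabilistic tools. Section 3 introduces the anchored aggregate function. Section 4 gives the algorithm and its complexity. Section 5 gives the hard problems, the lower bound and some remarks.

## 2. Sampling and random frames

We use $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_1$ for the sum of absolute values. The letter $C$ denotes absolute constants.

**Lemma 2.1** (Theorem 3.5, [19]). *If $Z_1,\dots,Z_p$ are independent random vectors in a Euclidean space, with mean zero and $\|Z_j\|\le B$, then $\Pr(\|\sum_j Z_j\|\ge r)\le2\exp(-r^2/(2pB^2))$.*

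**Lemma 2.2.** *Let $\|X_i\|\le\pi_i$ with $\pi_i>0$ for $0\le i\le m$, and let $\Pi=\sum\pi_i$. Draw $\lceil 8J\Pi^2/\alpha^2\rceil$ independent indices with probabilities $\pi_i/\Pi$, and average the vectors $\Pi X_i/\pi_i$. The average is within $\alpha$ of $\sum X_i$ with probability at least $1-2e^{-J}$.*

*Proof.* Apply Lemma 2.1 to the centred samples, with $B=2\Pi$. □

Let $E=(e_1,\dots,e_k)$ be a uniformly random orthonormal $k$-frame in $R^d$. To *probe* a vector $y$ means to learn $E^Ty$. To *open* column $j$ means to learn $e_j$.

**Lemma 2.3.** *Let $w=k^{-1/2}\sum_je_j$ and $d>Q+k$. Suppose that a deterministic procedure adaptively opens columns and makes at most $Q$ probes. With probability at least $1-100Qk/(d-Q-k)$, every $y$ probed while at most $k/16$ columns are open satisfies $w^Ty\le\|y\|/2$.*

*Proof.* Let $V$ be the span of the earlier probes and open columns. The history determines the projection of $E$ on $V$. Given the history, the law of $E$ is invariant under the orthogonal maps fixing $V$ pointwise. This follows by induction, since conditioning on the next answer preserves invariance under the subgroup that fixes the enlarged space.

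For a probe $y\notin V$, let $v$ be its normalized component orthogonal to $V$. By invariance, the conditional expectation of $\|E^Tv\|^2$ is at most $k/(d-Q-k)$. The successive vectors $v$ are orthonormal. By Markov's inequality, $\sum_v\|E^Tv\|^2\le1/100$ with the stated probability.

On this event, write a probe as $y=y'+y''$, with $y'$ in the span of the vectors $v$ and $y''$ in the span of the currently open columns. Then $\|E^Ty'\|\le\|y'\|/10$, so $\|y\|^2\ge0.9(\|y'\|^2+\|y''\|^2)$. If at most $k/16$ columns are open, then
$$w^Ty\le\|y'\|/10+\|y''\|/4\le\|y\|/2.\qquad\square$$

## 3. Anchored aggregate function

In this section and the next, we replace each $g_i(x)$ by $(L/\eta^2)g_i(\eta x/L)$, where $\eta=\varepsilon/28$. The gradients become 1-Lipschitz with norm at most $28\Gamma$. The numbers $\varepsilon,\delta,\Delta$ become $28,\ 784\tau,\ 784T$.

Fix $\rho\ge10$. Let $D$ be the largest integer with $2^D\le72(D+1)\rho^2$, and set
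$$t=\min\Big\{\rho,\frac{\tau}{\ln 4m}\Big\},\qquad \theta=\frac{t}{6(D+1)},\qquad s=\frac{\theta}{12\rho^2}. \tag{5}$$
Then $t/2<2^Ds\le t$, $\ \rho^2s\le t/72$ and $s\le1/720$.

For a level $c\in R$, define the weights
$$w_0(x)=e^{(f(x)-c)/t},\qquad w_i(x)=\frac1m e^{g_i(x)/t}\quad(1\le i\le m).$$
Let $\mathcal A$ be a list of positive vectors in $R^{m+1}$, called *anchors*. For positive $w\in R^{m+1}$, put
$$V(w,b)=\sum_{i=0}^m\frac{(w_i-b_i)^2}{w_i+b_i},\qquad 
\Psi_{\mathcal A}(w)=t\|w\|_1+\theta\sum_{b\in\mathcal A}V(w,b),\qquad 
\lambda_i^{\mathcal A}(w)=\frac{w_i}{t}\frac{\partial\Psi_{\mathcal A}}{\partial w_i}.$$
The gradient of $\Psi_{\mathcal A}(w(x))$ is $\sum_i\lambda_i^{\mathcal A}(w(x))\nabla g_i(x)$. We write $\mathcal A+b$ for the list with $b$ appended.

**Proposition 3.1.** *Suppose that $\mathcal A$ has at most $D+1$ members.*

(a) *$\lambda_i^{\mathcal A}$ depends only on $w_i$, its derivative lies in $[1/2,3/2]$, and $w_i/2\le\lambda_i^{\mathcal A}(w)\le3w_i/2$.*

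(b) *$\Psi_{\mathcal A+w}(w)=\Psi_{\mathcal A}(w)$ and $\lambda^{\mathcal A+w}(w)=\lambda^{\mathcal A}(w)$.*

(c) *$\|w-b\|_1^2\le(\|w\|_1+\|b\|_1)V(w,b)$.*

*Proof.* Differentiation gives
$$\lambda_i^{\mathcal A}(w)=w_i+\frac\theta t\sum_{b\in\mathcal A}w_i\Big(1-\frac{4b_i^2}{(w_i+b_i)^2}\Big).$$
Each summand vanishes at $w_i=0$ and at $w_i=b_i$. Its derivative is $1+4b_i^2(w_i-b_i)/(w_i+b_i)^3\in[-3,3]$. Since $3(D+1)\theta/t=1/2$, we obtain (a) and (b). Part (c) is the Cauchy–Schwarz inequality. □

The algorithm stores reference vectors $a_0,\dots,a_m$ such that, in the region where it is working,
$$\|\nabla g_i(x)-a_i\|\le\rho\qquad(0\le i\le m). \tag{6}$$
The part of the gradient that cannot be computed from values is then
$$e_{\mathcal A}(x)=\sum_{i=0}^m\lambda_i^{\mathcal A}(w(x))(\nabla g_i(x)-a_i).$$

Given an estimate $v$ of this vector, the *basic step* at $x$ is as follows. Write $w=w(x)$ and $\tilde w_i(d)=w_ie^{a_i^Td/t}$. Let $d$ minimize
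$$M(d)=\Psi_{\mathcal A+w}(\tilde w(d))+v^Td\qquad\text{over }\|d\|\le s.$$
If $\mathcal A$ has at most $D$ members, this problem is convex by Proposition 3.1(a). At the minimizer, put
$$\tilde w=\tilde w(d),\qquad\lambda'=\lambda^{\mathcal A+w}(\tilde w),\qquad\gamma=\theta V(\tilde w,w).$$
Then $\nabla M(d)=\sum_i\lambda_i'a_i+v$. The step is *successful* if $\|\nabla M(d)\|+\gamma/(2s)\ge3$.

**Proposition 3.2.** *Suppose that $\mathcal A$ has at most $D$ members, $\Psi_{\mathcal A}(w)\le2t$, $\|w\|_1\ge1$ and $\|v-e_{\mathcal A}(x)\|\le1$. Suppose also that (6) holds within distance $s$ of $x$.*

(a) *If the step is successful, then $\Psi_{\mathcal A}(w(x+d))\le\Psi_{\mathcal A}(w)-s$.*

(b) *Otherwise $(x+d,\lambda'/\|\lambda'\|_1)$ is a $(28,40\tau)$-Fritz John pair.*

*Proof.* Let $\lambda=\lambda^{\mathcal A}(w)$. We have $\|w\|_1\le2$, $\ 1/2\le\|\lambda\|_1\le3$ and $\|v\|\le4\rho$. Optimality of $d$ and convexity give $M(d)\le M(0)-s\|\nabla M(d)\|$, that is,
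$$\Psi_{\mathcal A}(\tilde w)+v^Td\le\Psi_{\mathcal A}(w)-s\|\nabla M(d)\|-\gamma. \tag{7}$$
Hence $\|\tilde w\|_1\le2+4\rho s/t\le3$. By Proposition 3.1(c) and (5),
$$\tfrac32\rho\|\tilde w-w\|_1\le\tfrac32\rho\sqrt{5\gamma/\theta}\le\sqrt{\gamma/s}. \tag{8}$$
Put $r_i=g_i(x+d)-g_i(x)-a_i^Td$. Then $|r_i|\le\rho s\le t/720$ and $w_i(x+d)=\tilde w_ie^{r_i/t}$.

(a) By the mean value theorem,
$$\Psi_{\mathcal A}(w(x+d))=\Psi_{\mathcal A}(\tilde w)+\sum_i\bar\lambda_ir_i,$$
where $\bar\lambda=\lambda^{\mathcal A}(\bar w)$ and $\bar w_i=\tilde w_ie^{\xi r_i/t}$ for some $\xi\in[0,1]$. Since $\|\bar w-\tilde w\|_1\le6\rho s/t$, Proposition 3.1(a) and (8) yield
$$\sum_i(\bar\lambda_i-\lambda_i)r_i\le\sqrt{s\gamma}+\frac{9\rho^2s^2}{t}\le\frac\gamma2+\frac{5s}8.$$
Lipschitz continuity of the gradients gives
$$\sum_i\lambda_ir_i\le e_{\mathcal A}(x)^Td+\tfrac32s^2\le v^Td+s+\tfrac32s^2.$$
Combining these with (7), we get
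$$\Psi_{\mathcal A}(w(x+d))-\Psi_{\mathcal A}(w)\le-s\|\nabla M(d)\|-\gamma/2+2s\le-s.$$

(b) Now $\|\nabla M(d)\|<3$ and $\gamma<6s$. By Proposition 3.1 and (8), $\rho\|\lambda'-\lambda\|_1\le\sqrt6<5/2$. As $\rho\ge10$, it follows that $1/4\le\|\lambda'\|_1\le4$. The vector
$$\sum_i\lambda_i'\nabla g_i(x)=\nabla M(d)+(e_{\mathcal A}(x)-v)+\sum_i(\lambda_i'-\lambda_i)(\nabla g_i(x)-a_i)$$
has norm at most $6.5$. Therefore $\|\sum_i\lambda_i'\nabla g_i(x+d)\|\le6.5+4s\le7$.

Let $w^+=w(x+d)$. Then $\|w^+\|_1\le4$ and $\lambda'\le2w^+$. The first inequality gives $g_{\max}(x+d)\le t\ln4m\le\tau$. Treating positive and negative constraint values separately, and using $ze^{-z}\le1$ for $z\ge0$, we get
$$\sum_{i=1}^m\lambda_i'|g_i(x+d)|\le2(4t\ln4m+t)\le10\tau.$$
Dividing by $\|\lambda'\|_1$ proves (b). □

## 4. The anchored sampling procedure and its complexity

### 4.1. The procedure

The procedure runs in epochs, each of which lowers the level $c$. An *estimate* of a sum always means the average in Lemma 2.2 with $\alpha=1/(D+1)$. It is *accurate* if its error is at most $\alpha$.

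**Algorithm 4.1** (the anchored sampling procedure)

**Step 0:** If $N_1\le N_2$, set $\rho=10\min\{m^{1/2},(m\tau)^{1/3}\}$. Otherwise set $\rho=28\Gamma$ and $a_i=0$ for all $i$. Define $D,t,\theta,s$ as in Section 3. Set $K=\lceil3136T/t\rceil+5$, $\ J=\ln(6K2^D)$ and $x=x^{(0)}$.

**Step 1:** (start of an epoch) Choose $c$ so that $\|w(x)\|_1=2$. If $N_1\le N_2$, then in the first epoch, and every $\lfloor\rho/t\rfloor$ epochs thereafter, reset $a_i=\nabla g_i(x)$ for all $i$.

**Step 2:** Let $v$ be an estimate of $e_\emptyset(x)=\sum_iw_i(x)(\nabla g_i(x)-a_i)$, using $\pi_i=\rho w_i(x)$.

**Step 3:** Replace $x$ by $\mathrm{Descend}(D,\emptyset,x,v)$ and go to Step 1.

**Subroutine 4.1** ($\mathrm{Descend}(l,\mathcal A,x,v)$)

**substep 1:** If $l\ge1$, go to substep 2. If $\|w(x)\|_1<1$, abandon all pending calls and go to Step 1 with this $x$. Otherwise take the basic step. If it is successful, return $x+d$. If not, stop the whole algorithm and output $(x+d,\lambda'/\|\lambda'\|_1)$.

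**substep 2:** Set $P=2^{l-1}s$ and $x'=\mathrm{Descend}(l-1,\mathcal A+w(x),x,v)$. If $\theta V(w(x'),w(x))\ge P$, return $x'$.

**substep 3:** Set $\lambda=\lambda^{\mathcal A}(w(x))$ and $\mu=\lambda^{\mathcal A}(w(x'))$. Let $v'$ be $v$ plus an estimate of $\sum_iX_i=e_{\mathcal A}(x')-e_{\mathcal A}(x)$, where
$$X_i=(\mu_i-\lambda_i)(\nabla g_i(x')-a_i)+\lambda_i(\nabla g_i(x')-\nabla g_i(x)),\qquad \pi_i=\rho|\mu_i-\lambda_i|+\lambda_iP.$$

**substep 4:** Return $\mathrm{Descend}(l-1,\mathcal A,x',v')$.

### 4.2. Complexity

We say that a call of the subroutine is *proper* if $\mathcal A$ has at most $D-l$ members, (6) holds within distance $2^ls$ of $x$, and
$$\Psi_{\mathcal A}(w(x))\le2t,\qquad \|v-e_{\mathcal A}(x)\|\le\frac{D+1-l}{D+1}.$$

**Proposition 4.1.** *Consider a proper call. As long as all estimates made within it are accurate, the following hold.*

(a) *Its subcalls are proper, and all points visited lie within distance $2^ls$ of $x$.*

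(b) *If it returns $x''$, then $\Psi_{\mathcal A}(w(x''))\le\Psi_{\mathcal A}(w(x))-2^ls$.*

(c) *In its substep 3, $\|X_i\|\le\pi_i$ and $\Pi^2\le3\cdot2^{l-1}$.*

*Proof.* For $l=0$, use Proposition 3.2. Let $l\ge1$. The first subcall is proper by Proposition 3.1(b). If it returns $x'$, then by induction $\|x'-x\|\le P$ and
$$\Psi_{\mathcal A}(w(x'))+\theta V(w(x'),w(x))\le\Psi_{\mathcal A}(w(x))-P. \tag{9}$$
If the call returns in substep 2, then (9) already gives a decrease of $2P$.

Otherwise $V(w(x'),w(x))<P/\theta$. Both weight vectors have sum at most 2, so Proposition 3.1 gives $\|\mu-\lambda\|_1\le3\sqrt{P/\theta}$. The bound $\|X_i\|\le\pi_i$ follows from (6) and $\|x'-x\|\le P$. Since $P\theta\le t^2\le\rho^2$,
$$\Pi\le3\rho\sqrt{P/\theta}+3P\le6\rho\sqrt{P/\theta}.$$
By (5), this is (c).

The error of $v'$ exceeds that of $v$ by at most $1/(D+1)$, so the second subcall is proper. It moves at most a further distance $P$. If it returns, it decreases $\Psi_{\mathcal A}$ by a further $P$. □

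**Theorem 4.2.** *Assume (A1), (A2) and (3). With probability at least $2/3$, Algorithm 4.1 yields an $(\varepsilon,\delta)$-Fritz John pair of (1) within $CN\ln^6(m\Gamma)$ value and gradient calls.*

*Proof.* First suppose that all estimates are accurate. By Proposition 4.1, each epoch stays within distance $t$ of its starting point. The resetting rule in Step 1, or the bound $28\Gamma$ when $a_i=0$, therefore ensures (6). Thus, by induction over the epochs, the call in Step 3 is proper.

Initially $\sum_{i\ge1}w_i\le1$, so the first level satisfies $c\le f(x^{(0)})$. An epoch that does not stop the algorithm ends with $\|w\|_1\le3/2$, because $2^Ds>t/2$. Step 1 then multiplies $w_0$ by at least $4/3$, and so lowers $c$ by at least $t/4$.

At the start of an epoch, $g_{\max}(x)\le t\ln2m\le\tau$ and $f(x)\le c+t\ln2$. By (A2), $f(x)\ge f(x^{(0)})-784T$. Hence there are at most $K$ epochs. The output is a $(28,40\tau)$-pair by Proposition 3.2(b), and it gives the required pair when the scaling is undone.

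Each epoch makes at most $2^D$ estimates. While all earlier estimates are accurate, the next one fails with conditional probability at most $2e^{-J}$. The total failure probability is thus at most $2K2^De^{-J}=1/3$.

It remains to count calls. An epoch makes $O(2^D)$ value calls, and at most $2^{D-l}$ subroutine calls of level $l$. By Proposition 4.1(c), each of the latter draws $O(2^lD^2J)$ samples, at two gradient calls per sample. Step 2 draws $O(\rho^2D^2J)$ samples. An epoch therefore costs $O(2^DD^3J)=O(\rho^2D^4J)$ calls.

Since $t\le\tau\le T$, we have $K=O(T/t)$. Resetting the reference vectors costs $O(m+mT/\rho)$ calls in all. Both $D$ and $J$ are $O(\ln(m\Gamma))$, because $T\le\Gamma^2$. The total is
$$O\Big(m+\frac{mT}\rho\Big)+O\Big(\Big(\rho T+\frac{\rho^2T}\tau\Big)\ln^6(m\Gamma)\Big),$$
where the first term is absent if $a_i=0$. The two choices of $\rho$ give $N_1$ and $N_2$, respectively. □

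## 5. Hard problems and the lower bound

The notation of Sections 3 and 4 is not used in this section.

### 5.1. The construction

The hard problems are finite minimax problems with $S$ batches of $k$ functions. They consist of $R$ rounds. In each round every batch controls a block of variables, called a *gate*, which has a hidden descent direction. Finding this direction takes a fixed fraction of the $k$ gradients of the batch. Between rounds another block, called a *clock*, moves a distance of order $\omega$, and meanwhile the batches are switched to new gates.

Fix a nondecreasing $C^\infty$ function $\sigma$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For a vector $z=(z_1,\dots,z_p)$ with $z_p=1$, define the *selectors*
$$\beta_a(z)=\sigma(2z_a-1)\Big(1-\sigma\Big(\sum_{a'<a}\sigma(2z_{a'})\Big)\Big),\qquad 1\le a\le p.$$
The selector whose index is the first $a$ with $z_a\ge1/2$ is called *live* at $z$.

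**Proposition 5.1.**

(a) *The selectors take values in $[0,1]$. Their gradients and Hessians are bounded by an absolute constant.*

(b) *A selector that is not live vanishes at $z$ with all its derivatives.*

(c) *Every derivative involving $z_a$ vanishes unless $0<z_a<1$. If no entry of $z$ lies in $(0,1)$, the live selector equals 1.*

*Proof.* Let $\Sigma=\sum_{a'<a}\sigma(2z_{a'})$. Its Hessian is diagonal and bounded. Since $\sigma\ge0$ and $\sigma''$ is bounded, we have $\sigma'^2\le C\sigma$, and so $\|\nabla\Sigma\|^2\le C\Sigma$. The factor $1-\sigma(\Sigma)$ vanishes to all orders where $\Sigma\ge1$. This proves (a).

If $\beta_a$ is not live, then $z_a<1/2$ or $\Sigma\ge1$, which gives (b). Part (c) follows from the definition. □

We need some further cut-off functions.

- Let $\varphi$ be an odd $C^\infty$ function with $0\le\varphi'\le1$, equal to $z$ for $|z|\le2$ and constant for $z\ge3$.
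- Let $\pi_Y(y)=Y\varphi(\|y\|/Y)\,y/\|y\|$, with $\pi_Y(0)=0$. It is the identity for $\|y\|\le2Y$ and has norm between $2Y$ and $3Y$ elsewhere. Its first derivative has norm at most 1, and its second derivative has norm at most $C/Y$.
- Let $\psi_a(z)=\int_0^z\sigma(z')\sigma(a+1-z')\,dz'$. Then $\psi_a=0$ on $(-\infty,0]$, $\ 0\le\psi_a\le a+1$, $\ 0\le\psi_a'\le1$, and $\psi_a'=1$ on $[1,a]$.

Write $\langle y\rangle=\sqrt{1+\|y\|^2}$.

Let $k,S,R,d$ be positive integers with $d\ge k$, let $\omega\ge1$, and put $\rho=\sqrt k$. The variable $x$ consists of

- gates $y_{r,b}\in R^d$, for $1\le r\le R$ and $1\le b\le S$;
- clocks $u_r\in R^d$, for $2\le r\le R$;
- a vector $s=(s_{b,j})\in R^{Sk}$, with batch means $\bar s_b=k^{-1}\sum_js_{b,j}$.

Each gate has an orthonormal frame $E_{r,b}=(e_{r,b,1},\dots,e_{r,b,k})$ and a direction $w_{r,b}=\rho^{-1}\sum_je_{r,b,j}$. Each clock has a unit vector $v_r$, regarded as a frame with one column. The *progress* of these blocks is
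$$q_{r,b}=2w_{r,b}^Ty_{r,b}-\langle y_{r,b}\rangle,\qquad p_r=2v_r^Tu_r-\langle u_r\rangle.$$
For $1\le r\le R$ and $1\le b\le S+1$, put
$$W_r=\beta_{R+1-r}\Big(\frac{p_R}\omega-1,\dots,\frac{p_2}\omega-1,1\Big),\qquad B_{r,b}=\beta_b(2-q_{r,1},\dots,2-q_{r,S},1).$$
Thus $W_r$ selects the last round whose clock has advanced, and $B_{r,b}$ selects the first unfinished gate of round $r$. The index $S+1$ means that all gates of the round are finished.

Let $\varepsilon_0=1/100$. The absolute constants $A$, $Y\ge5$ and $A'$ are chosen, in this order, in the proof of Proposition 5.3. Let $\xi$ be the radial function with $\xi(0)=0$ and $\nabla\xi=\pi_Y/10$. Define
$$\begin{aligned}\Phi={}&\varepsilon_0\langle s\rangle+\sum_{r,b}\big(\xi(y_{r,b})-A\psi_2(q_{r,b})\big)\\
&+\sum_{r\ge2}\Big(\frac{\langle u_r\rangle}{10}-A'\psi_{2\omega}(p_r)-W_{r-1}B_{r-1,S+1}\,\varphi(v_r^Tu_r)\Big).\end{aligned}$$
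For $1\le b\le S$ and $1\le j\le k$, define
$$h_{b,j}=\Phi+\sum_rW_r\big(6B_{r,b}-\rho\,e_{r,b,j}^T\pi_{Y\omega}(y_{r,b})\big)+\rho(s_{b,j}-\bar s_b). \tag{10}$$
Let $F=\max_{b,j}h_{b,j}$. The batch averages satisfy
$$H_b:=\frac1k\sum_jh_{b,j}=\Phi+\sum_rW_r\big(6B_{r,b}-w_{r,b}^T\pi_{Y\omega}(y_{r,b})\big)\le F.$$

### 5.2. Properties of the hard functions

**Proposition 5.2.** *There is an absolute constant $C_1\ge1$ such that*
$$\|\nabla h_{b,j}\|\le C_1(\rho+\sqrt{RS}),\qquad\|\nabla^2h_{b,j}\|\le C_1(1+\rho/\omega),\qquad F(0)-\inf F\le C_1\big(RS+(R-1)\omega\big).$$

*Proof.* Each progress function depends on one block and has bounded gradient and Hessian. The separable terms of $\Phi$ therefore have gradient $O(\sqrt{RS})$ and bounded Hessian. By Proposition 5.1(a), each $B_{r,b}$ has bounded gradient and Hessian.

A derivative of $W_r$ involving $p_{r'}$ is nonzero only where $p_{r'}>\omega$. There $\|\nabla^2p_{r'}\|\le1/\langle u_{r'}\rangle\le1/p_{r'}<1/\omega$. Hence $\|\nabla W_r\|\le C/\omega$ and $\|\nabla^2W_r\|\le C/\omega^2$.

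The function $\rho\,e_{r,b,j}^T\pi_{Y\omega}$ has value $O(\rho\omega)$, gradient $O(\rho)$ and Hessian $O(\rho/\omega)$. Only one $W_r$ is live at each point, so the product rule gives the first two bounds.

Finally, $F(0)=\varepsilon_0+(R-1)/10+6$. Using $\xi\ge0$ and $\xi(y)-\|y\|\ge-5$, we get
$$F\ge H_1\ge\varepsilon_0+\frac{R-1}{10}-3ARS-A'(2\omega+1)(R-1)-8.\qquad\square$$

**Proposition 5.3.** *Let $\mathcal L=\sum\lambda_{b,j}h_{b,j}$, where $\lambda$ is a fixed probability vector. Suppose that $\|\nabla\mathcal L(x)\|\le\varepsilon_0$. If $S>1$, suppose also that $F(x)-\mathcal L(x)\le1/4$. Then $q_{R,b}>2$ at $x$ for every $b\le S$.*

*Proof.* Put $\Lambda_b=\sum_j\lambda_{b,j}$ and $\zeta_{b,j}=\rho(\lambda_{b,j}-\Lambda_b/k)$, and let $\zeta_b=(\zeta_{b,j})_j$. Then $E_{r,b}\zeta_b\perp w_{r,b}$, and
$$\mathcal L=\sum_b\Lambda_bH_b+\zeta^Ts-\sum_{r,b}W_r(E_{r,b}\zeta_b)^T\pi_{Y\omega}(y_{r,b}). \tag{11}$$

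*The vector $s$.* We have $\nabla_s\mathcal L=\zeta+\varepsilon_0s/\langle s\rangle$. Since $\|s\|^2/\langle s\rangle\ge\|s\|-1$, it follows that
$$\|\zeta\|\le2\varepsilon_0,\qquad\zeta^Ts\le\varepsilon_0. \tag{12}$$

*The gates.* Fix $(r,b)$ and omit these indices from $y,w,E,q$. Let $-\alpha$ be the partial derivative of $\mathcal L$ with respect to the argument $q$. The selectors contribute to it only if $1<q<2$, and then by at most an absolute constant $C_0$. Choose $A=C_0+1$. Then $0\le\alpha\le2A$, and $\alpha\ge1$ if $q\in[1,2]$. Moreover,
$$\nabla_y\mathcal L=\frac{\pi_Y(y)}{10}-\alpha\Big(2w-\frac y{\langle y\rangle}\Big)-W_r\,\pi_{Y\omega}'(y)(\Lambda_bw+E\zeta_b). \tag{13}$$
The last two terms have total norm at most $6A+2$. Choose $Y=30A+15$. If $\|y\|>2Y$, the first term has norm at least $6A+3$, contrary to $\|\nabla\mathcal L\|\le\varepsilon_0$. Hence $\|y\|\le2Y$, and both maps $\pi$ act as the identity there.

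Write $y=zw+y^\perp$ with $y^\perp\perp w$. The component of (13) orthogonal to $w$ is
$$\Big(\frac1{10}+\frac{\alpha}{\langle y\rangle}\Big)y^\perp-W_rE\zeta_b.$$
Using (12) and $\sum_rW_r^2\le1$, we obtain
$$\Big(\sum_{r,b}\|y_{r,b}^\perp\|^2\Big)^{1/2}\le30\varepsilon_0=0.3. \tag{14}$$
The component of (13) along $w$ gives
$$\alpha+W_r\Lambda_b\le z/10+\varepsilon_0.$$
In particular, $z\ge-0.1$. By (14), $q\ge z-2$ when $z\ge0$. So $q\le2$ implies $z\le4$ and $\alpha+W_r\Lambda_b<1/2$. We conclude that
$$q\notin[1,2],\qquad\text{and}\qquad q<1\ \Longrightarrow\ z\le4\ \text{ and }\ W_r\Lambda_b<1/2. \tag{15}$$

*The clocks.* By the bounds just proved, the total coefficient of each $W_r$ in $\mathcal L$ has absolute value at most $2Y+10$ at $x$. Let $-\alpha'$ be the partial derivative of $\mathcal L$ with respect to $p_r$. The selectors contribute only if $\omega<p_r<2\omega$, and then by at most $C(2Y+10)$. Choose $A'$ to exceed this bound by 1. Then $\alpha'\ge0$, and $\alpha'\ge1$ if $p_r\in[1,2\omega]$.

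Write $u_r=zv_r+u^\perp$ with $u^\perp\perp v_r$, and put $\kappa=W_{r-1}B_{r-1,S+1}\varphi'(z)\ge0$. Then
$$\nabla_{u_r}\mathcal L=\Big(\frac1{10}+\alpha'\Big)\frac{u_r}{\langle u_r\rangle}-(2\alpha'+\kappa)v_r.$$
Its two components give
$$\|u^\perp\|\le\frac{\langle u_r\rangle}{10},\qquad 0\le\alpha'+\kappa\le\frac z{10\langle u_r\rangle}+\varepsilon_0\le0.11.$$
If $|z|\ge2$, the first inequality gives $\langle u_r\rangle\le1.13|z|$. The second then forces $z>0$, and so $p_r\ge0.87z>1$. Thus $p_r<1$ implies $|z|<2$ and $\varphi'(z)=1$. We conclude that
$$p_r\notin[1,2\omega],\qquad\text{and}\qquad p_r<1\ \Longrightarrow\ W_{r-1}B_{r-1,S+1}<1. \tag{16}$$

*The selected round.* By (15) and (16), no selector argument lies in $(0,1)$. So $W_r=1$ for one $r$, and $p_{r'}<1$ for all $r'>r$. For this $r$, one $B_{r,b}$ equals 1 and the others vanish.

Suppose that $b\le S$. Then $q_{r,b}<1$, so $\Lambda_b<1/2$ by (15). This is impossible if $S=1$. If $S>1$, then $H_b-H_{b'}\ge6-4-0.1>1$ for every $b'\ne b$. By (11), (12) and (14),
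$$\mathcal L(x)\le H_b(x)-\tfrac12+2\varepsilon_0<F(x)-\tfrac14,$$
which is again a contradiction.

Hence $b=S+1$, so all gates of round $r$ have progress greater than 2. If $r<R$, then (16) fails for clock $r+1$. Therefore $r=R$. □

### 5.3. The lower bound

**Theorem 5.4.** *Assume (3). Suppose that a randomized algorithm finds an $(\varepsilon,\delta)$-Fritz John pair with probability at least $2/3$ for every problem satisfying (A1) and (A2), in every dimension $n$. Suppose that its total number of calls is bounded independently of $n$. Then in the worst case it makes at least $cN$ gradient calls, where $c>0$ is an absolute constant.*

*This remains true if the algorithm need only solve $C^\infty$ problems that satisfy (A3) with $\nu=G/2$, and if a gradient call returns all derivatives of the chosen function.*

*Proof.* We scale the functions (10), count the calls needed, and then choose the parameters.

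*Scaling.* Take $\tau'=\tau$; if $S=1$, we also allow $\tau'=1$. Put $\eta=400\varepsilon$ and $\ell=2C_1\tau'\eta/L$. In the variables $(x,x_0)$, let
$$f=\frac G2x_0,\qquad g_{b,j}=\eta\ell\,h_{b,j}(x/\ell)-\frac G2x_0.$$
Start at $x=0$, $\ x_0=2\eta\ell F(0)/G$. If $Sk<m$, repeat one constraint to make $m$ in all.

Assumption (A3) holds with $\nu=G/2$. By Proposition 5.2 and (3), there is an absolute constant $c_1>0$ such that (A1) and (A2) hold whenever
$$Sk\le m,\qquad\rho\le\min\{c_1\Gamma,\tau'\omega\},\qquad RS+(R-1)\omega\le c_1T/\tau'. \tag{17}$$
Here $c_1$ does not depend on $c_0\le1/2$. Put $U=T/\tau=\Delta/\delta$. Since $\Gamma^2\ge T\ge U\ge1/c_0$, we may choose $c_0$ so that $c_1U$ and $c_1\Gamma$ are large.

In a Fritz John pair, the $x_0$-component of (2) shows that the constraint multipliers have sum at least $1/4$. Normalize them to sum 1. At the point $x/\ell$ we then have
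$$\|\nabla\mathcal L\|\le4\varepsilon/\eta=\varepsilon_0,\qquad F-\mathcal L\le5\delta/(\eta\ell).$$
The last quantity is at most $1/4$ when $\tau'=\tau$. By Proposition 5.3, all gates of round $R$ have positive progress at any correct output.

*Counting.* Choose all frames independently and uniformly. At every call, and at the output, probe each frame with its block of the point. These probes determine all function values and all live selectors. At a gradient call for $g_{b,j}$, also open columns by the following rules.

1. Open the whole frame of every block with positive progress.
2. For the live $W_r$, open column $j$ of $E_{r,b}$.
3. If, for this $r$, $B_{r,S+1}$ is live and $r<R$, open $v_{r+1}$.

By Proposition 5.1(b,c) and the flatness of $\psi_a$ on $(-\infty,0]$, this information determines every derivative of $g_{b,j}$ at the point. So the run of the algorithm can be simulated by probes and openings.

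Apply Lemma 2.3 to each frame, conditioning on the other frames and on the random choices of the algorithm. The number of probes is bounded independently of $d$. Hence, for large $d$, the conclusion of the lemma holds for all frames with probability at least $3/4$. With positive probability it holds and the output is correct. Fix such a run.

Positive progress of a gate implies $w^Ty>\|y\|/2$. So, before a gate first has positive progress, more than $k/16$ of its columns have been opened, necessarily by rule 2. Likewise, before a clock first has positive progress, its vector has been opened by rule 3.

Suppose that all gates of a round $r\ge2$ attain positive progress. Then rule 2 was applied to this round, so $W_r$ was live at some call, and $p_r>0$ there. Hence rule 3 was applied to $v_r$. At that call $B_{r-1,S+1}$ was live, so all gates of round $r-1$ had positive progress.

By downward induction, all $RS$ gates attain positive progress. Each gradient call opens at most one column by rule 2. The run therefore makes more than $RSk/16$ gradient calls.

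*Parameters.* Each of the following choices satisfies (17). The sign $\gtrsim$ hides an absolute constant.

(i) Take $\tau'=S=1$, $\ k=\lfloor\min\{m,c_1^2\Gamma^2\}\rfloor$, $\ \omega=\rho$ and $R=\lceil c_1T/(4\rho)\rceil$. Then
$$RSk\gtrsim M_1:=\min\{m^{1/2},\Gamma\}\,T.$$

(ii) Take $\tau'=\tau$, $\ R=1$, $\ S=\lfloor\min\{m,c_1U\}\rfloor$, $\ k=\lfloor\min\{m/S,c_1^2\Gamma^2\}\rfloor$ and $\omega=\rho$. Then
$$RSk\gtrsim M_2:=\min\{m,\Gamma^2U\}.$$

(iii) Take $\tau'=\tau$ and $k=\lceil c_2\min\{m,(m\tau)^{2/3},\Gamma^2,T^2\}\rceil$, where $c_2$ is a sufficiently small absolute constant. Let $S=\omega=\lceil\rho/\tau\rceil$ and $R=\lfloor c_1U/(2S)\rfloor$. If $k=1$, then $S=1$. Otherwise $Sk\le\rho^3/\tau+k\le m$ and $S\le\sqrt{2c_2}\,U+1\le c_1U/2$. In both cases $R\ge1$, and
$$RSk\gtrsim M_3:=\min\{m,(m\tau)^{2/3},\Gamma^2,T^2\}\,U.$$

To compare these with (4), note that $N_1=m+m^{1/2}T+(m\tau)^{2/3}U$ and $N_2=\Gamma T+\Gamma^2U$. There are three cases, according to which of $\Gamma$, $m^{1/2}$ and $\tau$ is smallest.

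- If $\Gamma$ is smallest, then $N_2\le2\Gamma T=2M_1$.
- If $m^{1/2}$ is smallest, then $N_1\le m+2m^{1/2}T=M_2+2M_1$.
- If $\tau$ is smallest, then $N_1\le m+2(m\tau)^{2/3}U$, $\ N_2\le2\Gamma^2U$ and $(m\tau)^{2/3}\le m$. When $(m\tau)^{1/3}\le T$, this gives $N\le2(M_2+M_3)$. Otherwise $(m\tau)^{2/3}U\le m$, and $N\le3M_2$.

In every case $\max\{M_1,M_2,M_3\}\ge N/4$. □

**Corollary 5.5.** *Assume (3), and fix the ratio $G/\nu\ge2$. For problems satisfying (A1)–(A3), the bounds of Theorems 4.2 and 5.4 hold for $(\varepsilon,\delta)$-KKT pairs, with constants depending only on this ratio.*

*Proof.* Dividing the multipliers of a KKT pair by their sum gives a Fritz John pair with the same tolerances. So the lower bound follows from Theorem 5.4.

For the upper bound, let $\kappa=4G/\nu$ and compute an $(\varepsilon/\kappa,\delta/\kappa)$-Fritz John pair. If $\lambda_0\le1/2$, then (A3), applied with $y_i=\lambda_i/(1-\lambda_0)$, gives
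$$\nu\le2(\varepsilon/\kappa+\lambda_0G)\le\nu/2+2\lambda_0G.$$
Thus $\lambda_0\ge1/\kappa$ in all cases. Dividing the multipliers by $\lambda_0$ gives the required pair. □

### 5.4. Remarks

(1) The hard problems are epigraph forms of finite minimax problems, so the lower bound does not come from degenerate constraints. It does require many variables. For small $n$, finite differences recover the whole Jacobian from a few value calls.

(2) The lower bound charges each constraint gradient separately. It does not cover an oracle that returns an arbitrary combination $\sum_i\lambda_i\nabla g_i(x)$ at unit cost.

(3) Hessian evaluations are allowed in Theorem 5.4, but no common Lipschitz constant for the Hessians is imposed. The complexity under such a constant is not determined here. Neither is the range $\delta<\varepsilon^2/L$, nor the need for the logarithmic factor in Theorem 4.2.
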